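\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={425pt,650pt},centering]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title[A sharp growth condition for Newton's method]{A Sharp Growth Condition
for Global Convergence of Newton's Method for Nonconvex Viscous
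Hamilton--Jacobi Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Newton's method for $u_t+H(x,t,Du)=\Delta u$ without truncating the
smooth, possibly nonconvex Hamiltonian, assuming that a solution exists in
$C_b^{2+\alpha,1+\alpha/2}$. Let $|D_pH|\le L(|p|)$ with $L$ nondecreasing.
We prove that the iterates converge for every such $H$ and every initial guess
with the correct initial data if and only if
\[
\int_1^\infty\frac{dr}{rL(r)^2}=\infty,
\]
and that the convergence is then quadratic in $C_b^{2+\alpha,1+\alpha/2}$.
When the integral is finite, its tail gives the worst-case time of convergence,
up to absolute constants. The matching divergent examples can be taken
independent of time in dimensions at least two. We also prove global quadratic
convergence when $D_pH$ grows at most linearly and the tangent planes of $H$
rise only a bounded height above its graph. Finally, we construct a coercive
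Hamiltonian $H(p)$ for which the iteration diverges, so the cutoff in a theorem
of Gomes, Guo, Kim, Tran and Zhang cannot simply be omitted.
\end{abstract}

\maketitle

\section{Introduction}

Newton's method turns a viscous Hamilton--Jacobi equation into a sequence of
linear parabolic problems. For equations from optimal control it reduces to
Howard's policy iteration \cite{Howard,PB}, but it is defined for every smooth
Hamiltonian, convex or not. In the nonconvex case, convergence from arbitrary
initial guesses is known when the Hamiltonian is globally Lipschitz in the
gradient variable. We determine how far this restriction can be relaxed.

Fix $\alpha\in(0,1)$ and $T>0$, and write $Q_T:=\R^n\times(0,T)$ and
$X_T:=C_b^{2+\alpha,1+\alpha/2}(\overline Q_T)$. Our equation is
\begin{equation}\label{eq:HJ}
\begin{cases}
u_t+H(x,t,Du)=\Delta u\qquad&\text{in }Q_T,\\
u(x,0)=g(x)\qquad&\text{on }\R^n.
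\end{cases}
\end{equation}
Throughout, $H$ is regular for bounded $p$, and \eqref{eq:HJ} is assumed to have
a solution $u\in X_T$ (Assumption~\ref{A1}). An initial guess $u^0\in X_T$ is
\emph{admissible} if $u^0(\cdot,0)=g$. The Newton iterates are denoted by $u^k$,
and $\|\cdot\|$ is the supremum norm.

\begin{prob}[Global convergence without a cutoff]
Find the growth conditions on $D_pH$ under which $u^k\to u$ for every
admissible initial guess, and find the rate.
\end{prob}

The closest earlier work is that of Gomes, Guo, Kim, Tran and Zhang
\cite{GGKTZ}. They treat time-independent $H$ under a coercivity condition that
bounds $Du$, and cut off $H$ for large $p$ so that $D_pH$ becomes bounded. For
the modified Hamiltonian they prove
\begin{equation}\label{eq:source}
\|u^k-u\|\le C\|D(u^0-u)\|\,2^{-k},\qquad k\ge1,
\end{equation}
for every admissible $u^0$, and quadratic convergence in $X_T$ when
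$\|u^0-u\|_{X_T}$ is small \cite[Theorems 3.1 and 3.2]{GGKTZ}. The cutoff
leaves $u$ unchanged. However, it changes the iterates, and it requires a bound
on $Du$ in advance.

Geometric rates for policy iteration with bounded drifts were obtained in
\cite{KSS} for control problems and in \cite{GTZ} for discretized nonconvex
equations. Superlinear convergence for games on bounded domains is proved in
\cite{IRZ}. For an entropy-regularized problem, again with bounded $D_pH$,
Ma, Wang and Zhang \cite[Theorem 2.4]{MWZ} proved the global rate $C\eta^{2^k}$,
$\eta<1$, for the values and gradients, and the rate $C2^{-k}$ for second
derivatives. The recent papers \cite{Miao,WZ} allow controlled diffusion, with
compact action sets. In all these works $H$ is globally Lipschitz in $p$ at
each point.

To describe our results, let $|D_pH|\le L(|p|)$ with $L$ positive and
nondecreasing, and set
\begin{equation}\label{eq:horizon}
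\cT_L(R):=\int_R^\infty\frac{dr}{rL(r)^2}\in(0,\infty],\qquad R>0.
\end{equation}
Theorem~\ref{thm:main} shows that, if $\|Du\|,\|Du^0\|\le R$ and
\[
T<\tfrac1{32}\,\cT_L(8R),
\]
then the iterates for the unmodified Hamiltonian satisfy
\begin{equation}\label{eq:intro-rate}
\|u^k-u\|_{X_T}\le C\eta^{2^k},\qquad k\ge2,
\end{equation}
for some $\eta\in(0,1)$. If $\cT_L\equiv\infty$, there is no restriction on $T$
or $u^0$. For bounded $L$ we recover \eqref{eq:source} and remove the smallness
condition of \cite[Theorem 3.2]{GGKTZ}.

Theorem~\ref{thm:sharp} is the converse. There is an absolute constant $C_*$
such that, whenever
\[
T\ge C_*\,\cT_L(R/C_*),
\]
the iteration diverges for some $H$ with $|D_pH|\le L(|p|)$ and some $u^0$ with
$\|Du^0\|\le R$, although the solution is $u\equiv0$. For $n\ge2$, $H$ can be
taken independent of time. Thus $\cT_L\equiv\infty$ is the exact condition for
global convergence in this class. For example, $L(r)=\log^\gamma(e+r)$ with
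$\gamma\ge0$ guarantees convergence precisely when $\gamma\le1/2$.

Three further results concern faster growth. Theorem~\ref{thm:quadratic} gives
\eqref{eq:intro-rate} for all $T$ and all admissible $u^0$ when $D_pH$ grows at
most linearly and the Taylor remainder of $H$ is bounded on one side. An example
is $\frac12|p|^2+10\sin p_1$. Theorem~\ref{thm:coercive} gives a coercive $H(p)$
that satisfies the assumptions of \cite{GGKTZ} and for which the iteration
without cutoff diverges. Corollary~\ref{cor:clip} restores
\eqref{eq:intro-rate} for arbitrary growth by clipping the linearization point
at a slowly growing radius; this needs no bound on $Du$.

The convergence proofs rest on a gradient bound for the whole sequence of
iterates. Once it is available, we adapt the argument of \cite{MWZ} and add a
Schauder estimate. The bound in Theorem~\ref{thm:main} comes from a weakly
singular Volterra inequality, for which $\cT_L\equiv\infty$ is the generalized
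Osgood condition of Mydlarczyk \cite{Myd}. The growth $|p|\sqrt{\log|p|}$ also
occurs in the existence theory of backward stochastic equations \cite{BE}. For
the converse, we arrange that an iterate with gradient of size $r$ switches on a
source of size $rL(r)$, up to a constant factor, in the next linear problem.
After a time of order $L(r)^{-2}$ this source has multiplied the gradient by a
large constant. If $\cT_L$ is finite, infinitely many such steps fit into a
finite time.

Section~\ref{sec:setting} fixes the setting and derives the error equations.
Section~\ref{sec:conv} contains the convergence results, and
Section~\ref{sec:div} contains the divergent examples.

\section{Setting and the Newton Iteration}\label{sec:setting}

This section collects the linear estimates, the hypotheses, and the identities
for the Newton error.

\subsection{Notation}

Vectors carry the Euclidean norm, $B_r$ is the closed ball of radius $r$ about
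the origin, and $|\cdot|_{\alpha,\alpha/2}$ is the norm of
$C_b^{\alpha,\alpha/2}(\overline Q_T)$. If $b$ and $F$ belong to this space and
$g\in C_b^{2+\alpha}(\R^n)$, then
\[
w_t+b\cdot Dw-\Delta w=F,\qquad w(\cdot,0)=g,
\]
has a unique solution in $X_T$. When $g=0$, it satisfies the Schauder estimate
$\|w\|_{X_T}\le C|F|_{\alpha,\alpha/2}$, where $C$ depends on $n,\alpha,T$ and a
bound for $|b|_{\alpha,\alpha/2}$ \cite[Chapter IV, Theorem 5.1]{LSU}. We use
the comparison principle for bounded functions and bounded drifts, on $\R^n$ and
on half-spaces.

The derivative of the heat kernel in any unit direction has $L^1$ norm
$(\pi t)^{-1/2}$. Duhamel's formula therefore gives, for $w\in X_T$ and
$0\le t_0<t\le T$,
\begin{equation}\label{eq:heat}
\|Dw(\cdot,t)\|\le\frac{\|w(\cdot,t_0)\|}{\sqrt{\pi(t-t_0)}}
+\int_{t_0}^t\frac{\|(w_t-\Delta w)(\cdot,s)\|}{\sqrt{\pi(t-s)}}\,ds .
\end{equation}
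It also gives the standard estimate
\begin{equation}\label{eq:heat-holder}
|Dw|_{\alpha,\alpha/2}\le C(n,\alpha,T)\,\|w_t-\Delta w\|
\qquad\text{if }w(\cdot,0)=0.
\end{equation}

\subsection{Assumptions}

\begin{ass}\label{A1}
The functions $H$, $D_pH$ and $D^2_{pp}H$ are bounded and Lipschitz on
$\overline Q_T\times B_r$ for every $r>0$, and \eqref{eq:HJ} has a solution
$u\in X_T$.
\end{ass}

This holds in the setting of \cite{GGKTZ}, both before and after the cutoff. We
fix a nondecreasing function $L:[0,\infty)\to(0,\infty)$ such that
\begin{equation}\label{eq:growth}
|D_pH(x,t,p)|\le L(|p|)\qquad\text{for all }(x,t,p).
\end{equation}
Such a function always exists under Assumption~\ref{A1}. We often omit $(x,t)$
from the arguments of $H$. The Taylor remainder
\[
\cB(q,p):=H(q)-H(p)-D_pH(p)\cdot(q-p)
\]
satisfies
\begin{equation}\label{eq:B-linear}
|\cB(q,p)|\le2L\bigl(\max\{|p|,|q|\}\bigr)\,|q-p| .
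\end{equation}

\subsection{Newton's method}

\begin{defn}[Newton iterates]\label{def:newton}
Let $u^0$ be admissible. For $k\ge0$, let $u^{k+1}\in X_T$ solve
\begin{equation}\label{eq:newton}
\begin{cases}
u^{k+1}_t+H(Du^k)+D_pH(Du^k)\cdot(Du^{k+1}-Du^k)=\Delta u^{k+1}
\quad&\text{in }Q_T,\\
u^{k+1}(x,0)=g(x)\quad&\text{on }\R^n.
\end{cases}
\end{equation}
\end{defn}

Since $Du^k$ is bounded and H\"older continuous, every step is well posed. Set
\[
v^k:=u^k-u,\qquad b^k:=D_pH(Du^k),\qquad
\Lop_k:=\partial_t+b^k\cdot D-\Delta,\qquad \cB^k:=\cB(Du,Du^k).
\]
Then $v^k(\cdot,0)=0$, and subtracting \eqref{eq:HJ} from \eqref{eq:newton}
gives
\begin{equation}\label{eq:error}
\Lop_kv^{k+1}=\cB^k .
\end{equation}
For $k\ge1$, the equation for $u^k$ says that
$u^k_t+H(Du^k)-\Delta u^k=\cB(Du^k,Du^{k-1})$. Hence
\begin{equation}\label{eq:error2}
\Lop_kv^k=\cB^k+\cB(Du^k,Du^{k-1}).
\end{equation}
Finally, $e_k(t):=\|Dv^k(\cdot,t)\|$ is continuous and $e_k(0)=0$. By
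\eqref{eq:heat}, \eqref{eq:B-linear} and \eqref{eq:error},
\begin{equation}\label{eq:volterra}
e_{k+1}(t)\le\int_0^t
L\bigl(\max\{\|Du\|,\|Du^k(\cdot,s)\|\}\bigr)\,
\frac{e_{k+1}(s)+2e_k(s)}{\sqrt{\pi(t-s)}}\,ds .
\end{equation}

\section{Convergence of the Newton Iteration}\label{sec:conv}

We first show that a Newton sequence with bounded gradients converges
quadratically. We then bound the gradients under two different hypotheses.
Assumption~\ref{A1} and \eqref{eq:growth} are in force throughout the section.

\subsection{From gradient bounds to quadratic convergence}

Step 1 of the next proof follows the idea of \cite[Theorem 2.4]{MWZ}, with an
exponential weight in place of a subdivision of the time interval.

\begin{prop}\label{prop:bounded}
Suppose that $\|Du\|\le G$ and $\|Du^k\|\le G$ for all $k\ge0$, and let
$L_*:=L(G)$. Then, for $k\ge0$,
\begin{equation}\label{eq:geometric}
\|Dv^k\|\le e^{25L_*^2T}\,2^{-k}\|Dv^0\|,
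\qquad \|v^{k+1}\|\le2L_*T\|Dv^k\|.
\end{equation}
Moreover, there are $C>0$ and $\eta\in(0,1)$, depending only on
$n,\alpha,T,H,u,G$ and $L_*$, such that
\begin{equation}\label{eq:quadratic}
\|v^{k+1}\|_{X_T}\le C\|v^k\|_{X_T}^2\quad(k\ge1),
\qquad \|v^k\|_{X_T}\le C\eta^{2^k}\quad(k\ge2).
\end{equation}
\end{prop}

\begin{proof}
\step{1} Gradient errors.
Let $\lambda:=25L_*^2$ and $E_k:=\max_te^{-\lambda t}e_k(t)$. Since
\[
\int_0^\infty e^{-\lambda s}(\pi s)^{-1/2}\,ds=\frac1{5L_*},
\]
\eqref{eq:volterra} gives $E_{k+1}\le\frac15(E_{k+1}+2E_k)$, that is,
$E_{k+1}\le E_k/2$. This proves the first bound in \eqref{eq:geometric}. The
second follows from \eqref{eq:B-linear}, \eqref{eq:error} and comparison.

Let $M_2>0$ bound the operator norm of $D^2_{pp}H$ on
$\overline Q_T\times B_G$. Using $|\cB^k|\le\frac12M_2|Dv^k|^2$ in place of
\eqref{eq:B-linear}, we get
\[
E_{k+1}\le\frac15E_{k+1}+\frac{M_2e^{\lambda T}}{10L_*}E_k^2,
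\qquad\text{so}\qquad
E_{k+1}\le\kappa E_k^2,\quad\kappa:=\frac{M_2e^{\lambda T}}{8L_*}.
\]
Choose $k_0\ge0$ with $2^{k_0}\ge4\kappa G$. As $E_0\le2G$, we have
$\kappa E_{k_0}\le1/2$, and then $\kappa E_k\le2^{-2^{k-k_0}}$ for $k\ge k_0$.
Thus $E_k\le C\eta_0^{2^k}$ for all $k\ge0$, where $\eta_0:=2^{-2^{-k_0}}$.

\step{2} H\"older norms.
Let $k\ge1$. By \eqref{eq:error},
$\|v^k_t-\Delta v^k\|\le L_*(\|Dv^k\|+2\|Dv^{k-1}\|)\le CE_{k-1}$. Hence
\eqref{eq:heat-holder} gives $|Dv^k|_{\alpha,\alpha/2}\le CE_{k-1}\le C$. In
particular, $|b^k|_{\alpha,\alpha/2}\le C$ uniformly in $k$. Since
\[
\cB^k=\int_0^1(1-s)D^2_{pp}H(Du^k-sDv^k)[Dv^k,Dv^k]\,ds,
\]
we also have $|\cB^k|_{\alpha,\alpha/2}\le C|Dv^k|_{\alpha,\alpha/2}^2$. The
Schauder estimate for \eqref{eq:error} yields
\[
\|v^{k+1}\|_{X_T}\le C|Dv^k|_{\alpha,\alpha/2}^2
\le C\min\bigl\{\|v^k\|_{X_T}^2,\,E_{k-1}^2\bigr\}.
\]
This is \eqref{eq:quadratic} with $\eta=\sqrt{\eta_0}$.
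\end{proof}

\subsection{Global convergence under the growth condition}

\begin{thm}[Global quadratic convergence]\label{thm:main}
Assume Assumption~\ref{A1} and \eqref{eq:growth}. Let $u^0$ be admissible, and
let $R>0$ satisfy $\|Du\|,\|Du^0\|\le R$. Suppose that $32\,T<\cT_L(8R)$, and
define $G>8R$ by
\[
\int_{8R}^G\frac{dr}{rL(r)^2}=32\,T .
\]
Then $\|Du^k\|\le G$ for all $k$, and \eqref{eq:geometric} and
\eqref{eq:quadratic} hold. In particular, if $\cT_L(1)=\infty$, the iteration
converges quadratically in $X_T$ for every $T$ and every admissible $u^0$.
\end{thm}

\begin{proof}
Fix $K\ge1$ and set
\[
m(t):=\max\Bigl\{2R,\ \max_{0\le k\le K}\ \max_{0\le s\le t}e_k(s)\Bigr\}.
\]
This function is continuous and nondecreasing, and $m(0)=2R$. Let
$m_j:=2^{j+1}R$, and let $J\ge0$ be the largest integer with $m_J\le m(T)$. For
$0\le j\le J$, let $t_j$ be the first time at which $m=m_j$, and for $j\ge1$ put
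$\tau_j:=t_j-t_{j-1}$.

Let $1\le j\le J$. Since $e_0\le2R$, we have $e_k(t_j)=m_j$ for some
$1\le k\le K$. For $s\in[t_{i-1},t_i]$ with $i\le j$, both $e_k(s)$ and
$e_{k-1}(s)$ are at most $m_i$, and the argument of $L$ in \eqref{eq:volterra}
is at most $R+m_i\le2m_j$. Therefore
\[
m_j\le3L(2m_j)\sum_{i=1}^jm_i\int_{t_{i-1}}^{t_i}\frac{ds}{\sqrt{\pi(t_j-s)}}
\le\frac6{\sqrt\pi}L(2m_j)\sum_{i=1}^jm_i\sqrt{\tau_i}.
\]
Dividing by $m_j$ and applying the Cauchy--Schwarz inequality, we obtain
\[
\frac1{L(2m_j)^2}\le\frac{36}\pi\Bigl(\sum_{i=1}^j2^{i-j}\sqrt{\tau_i}\Bigr)^2
\le\frac{72}\pi\sum_{i=1}^j2^{i-j}\tau_i .
\]
We sum over $j$ and use $\sum_i\tau_i\le T$. Since $L$ is nondecreasing,
\[
\int_{8R}^{4m_J}\frac{dr}{rL(r)^2}
\le\log2\sum_{j=1}^J\frac1{L(2m_j)^2}
\le\frac{144\log2}{\pi}\,T<32\,T .
\]
Hence $4m_J\le G$; this is also true if $J=0$. It follows that
$m(T)<2m_J\le G/2$, so $\|Du^k\|\le R+G/2\le G$ for $k\le K$. As $K$ is
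arbitrary, Proposition~\ref{prop:bounded} applies.
\end{proof}

\begin{rem}
The number $G$ and the constants in \eqref{eq:geometric} do not depend on the
dimension. If $L$ is bounded, then $L_*\le\sup L$, and \eqref{eq:geometric}
contains \eqref{eq:source}. The constants in \eqref{eq:quadratic} depend on
$u^0$ only through $R$.
\end{rem}

\subsection{Hamiltonians of quadratic growth}

A one-sided bound on the remainder allows much faster growth of $D_pH$.

\begin{ass}\label{A2}
There is $\Lambda>0$ such that $|D_pH|\le\Lambda(1+|p|)$, and either
$\cB(q,p)\ge-\Lambda$ for all $x,t,p,q$, or $\cB(q,p)\le\Lambda$ for all
$x,t,p,q$.
\end{ass}

For example, let $H=H_1+H_2$, where both terms are as regular as in
Assumption~\ref{A1}, $cI\le D^2_{pp}H_1\le CI$ with $c>0$, and $|D_pH_2|\le C$.
Then
\[
\cB(q,p)\ge\tfrac c2|q-p|^2-2C|q-p|\ge-2C^2/c,
\]
so Assumption~\ref{A2} holds, however large the nonconvex part is.

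\begin{thm}[Global convergence for quadratic growth]\label{thm:quadratic}
Assume Assumptions~\ref{A1} and~\ref{A2}. Let $u^0$ be admissible and let
$\|Du\|,\|Du^0\|\le R$. Then there is $G=G(\Lambda,R,T)\ge R$ such that
$\|Du^k\|\le G$ for all $k$. Consequently, \eqref{eq:geometric} and
\eqref{eq:quadratic} hold with $L_*=\Lambda(1+G)$.
\end{thm}

\begin{proof}
Replacing $u,u^k$ by $-u,-u^k$ and $H(p)$ by $-H(-p)$ if necessary, we may
assume that $\cB\ge-\Lambda$. Let $A:=3\Lambda(1+R)$. By \eqref{eq:B-linear}
and \eqref{eq:error2},
\begin{equation}\label{eq:A}
|b^k|\le A(1+|Dv^k|),\qquad-A\le\cB^k\le A(1+|Dv^k|^2),\qquad
\Lop_kv^k\ge\cB^k-A,
\end{equation}
where the last inequality holds for $k\ge1$. Let $\|\cdot\|_\theta$ be the
supremum norm on $\R^n\times[0,\theta]$, and set
\[
\mu:=\frac1{24A},\qquad\delta:=\frac\mu{16},\qquad\tau:=\frac\mu{24A}.
\]

\step{1} Small errors have controlled gradients.
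Fix $\theta\le T$ and let $\gamma:=1+\|Dv^k\|_\theta$. By \eqref{eq:error} and
\eqref{eq:A},
\[
\|v^{k+1}_t-\Delta v^{k+1}\|_\theta\le A\gamma\|Dv^{k+1}\|_\theta+A\gamma^2.
\]
Define $h$ by $2\sqrt{h/\pi}=1/(4A\gamma)$, and apply \eqref{eq:heat} with
$t_0=\max\{t-h,0\}$. The first term there vanishes if $t_0=0$. We find
\[
\|Dv^{k+1}\|_\theta\le\frac{8A\gamma}\pi\|v^{k+1}\|_\theta
+\frac14\|Dv^{k+1}\|_\theta+\frac\gamma4 ,
\]
and hence
\begin{equation}\label{eq:grad}
\|Dv^{k+1}\|_\theta\le\Bigl(4A\|v^{k+1}\|_\theta+\frac13\Bigr)
\bigl(1+\|Dv^k\|_\theta\bigr).
\end{equation}
Comparison gives $\|v^{k+1}\|\le AT(1+\|Dv^k\|^2)$, and $\|Dv^0\|\le2R$. By
induction, there are finite numbers $C_k=C_k(\Lambda,R,T)$ such that
\begin{equation}\label{eq:Ck}
\|Dv^k\|+\|v^{k+1}\|\le C_k,\qquad k\ge0.
\end{equation}

\step{2} The error becomes small on a short time interval.
Let $0\le s<T$ and $\theta:=\min\{s+\tau,T\}$. Suppose that
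$|v^k(\cdot,s)|\le\delta$ for all $k\ge k_1$, where $k_1\ge1$. We claim that
$|v^k|\le\mu$ on $\R^n\times[s,\theta]$ for all $k\ge k_2$, where $k_2\ge k_1$
depends only on $k_1,\Lambda,R,T$.

For $k\ge k_1$, consider on this strip
\[
w^k:=v^k+\delta+2A(t-s),\qquad M_k:=\sup w^k .
\]
We have $0\le w^k(\cdot,s)\le2\delta$ and $\Lop_{k-1}w^k=\cB^{k-1}+2A\ge0$.
Thus $w^k\ge0$. As is customary for quadratic gradient terms \cite{LSU}, we make
an exponential change of unknown. On $[0,M_k]$, let
\[
\Phi(z):=z-\frac{e^{A(z-M_k)}-e^{-AM_k}}A .
\]
Then $\Phi(0)=0$, $0\le\Phi'\le1$ and $\Phi''=-A(1-\Phi')$. By \eqref{eq:A},
\begin{align*}
\Lop_k\Phi(w^k)&=\Phi'\,\Lop_kw^k+(1-\Phi')A|Dv^k|^2\\
&\ge\Phi'\,(\cB^k+A)+(1-\Phi')(\cB^k-A)
\ge\cB^k-A=\Lop_kw^{k+1}-3A .
\end{align*}
Comparison gives $w^{k+1}\le\Phi(w^k)+2\delta+3A\tau$. Since
$2\delta+3A\tau=\mu/4$,
\[
M_{k+1}\le M_k-\frac{1-e^{-AM_k}}A+\frac\mu4 .
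\]
The right-hand side is nondecreasing in $M_k$, and $(1-e^{-A\mu})/A\ge\mu/2$.
Therefore $M_{k+1}\le\max\{M_k,\mu\}-\mu/4$. It follows that $M_k\le\mu$ for
$k\ge k_1+4M_{k_1}/\mu$. For these $k$,
\[
-\mu\le-\delta-2A\tau\le v^k\le w^k\le\mu .
\]
As $M_{k_1}\le C_{k_1-1}+\mu$ by \eqref{eq:Ck}, the claim follows.

\step{3} Induction in time.
Suppose that $\|Du^k\|_s\le G_s$ for all $k$, where $G_s\ge R$ depends only on
$\Lambda,R,T$. This is true for $s=0$. By \eqref{eq:geometric} on $[0,s]$, there
is $k_1=k_1(\Lambda,R,T)\ge1$ with $\|v^k\|_s\le\delta$ for $k\ge k_1$. Step 2
gives $\|v^k\|_\theta\le\mu$ for $k\ge k_2$. By \eqref{eq:grad},
\[
\|Dv^{k+1}\|_\theta\le\tfrac12\bigl(1+\|Dv^k\|_\theta\bigr),\qquad k\ge k_2 .
\]
Hence $\|Du^k\|_\theta\le R+\max\{1,C_0,\dots,C_{k_2}\}$ for all $k$. After
$\lceil T/\tau\rceil$ repetitions we reach $\theta=T$, and
Proposition~\ref{prop:bounded} applies.
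\end{proof}

\subsection{Arbitrary growth}

For any $L$, we can choose positive radii $\rho_k\uparrow\infty$ so slowly that
$L(\rho_k)^2/k\to0$. This choice does not involve $u$, $u^0$ or $T$. Let $\Pi_k$
be the nearest-point projection onto $B_{\rho_k}$.

\begin{cor}[Clipped iteration]\label{cor:clip}
Assume Assumption~\ref{A1} and \eqref{eq:growth}, and let $u^0$ be admissible.
Modify \eqref{eq:newton} by replacing $Du^k$ everywhere with $p^k:=\Pi_kDu^k$.
Then $p^k=Du^k$ for all large $k$, and $\|u^k-u\|_{X_T}\le C\eta^{2^k}$ for some
$C>0$ and $\eta\in(0,1)$.
\end{cor}

\begin{proof}
Each step is well posed because $\Pi_k$ is Lipschitz. The error $v^{k+1}$ solves
\eqref{eq:error} with drift $D_pH(p^k)$ and source $\cB(Du,p^k)$. Choose $k_1$
with $\rho_{k_1}\ge\|Du\|$. For $k_1\le k<K$ we have $|p^k-Du|\le|Dv^k|$. So the
drift is bounded by $L(\rho_K)$, and the source by $2L(\rho_K)|Dv^k|$. The proof
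of \eqref{eq:geometric} gives
\[
\|Dv^K\|\le e^{25L(\rho_K)^2T}\,2^{k_1-K}\|Dv^{k_1}\|\longrightarrow0
\qquad\text{as }K\to\infty .
\]
Thus the projection is eventually inactive, and
Proposition~\ref{prop:bounded} applies to a tail of the sequence.
\end{proof}

\section{Divergence of the Newton Iteration}\label{sec:div}

In this section $g=0$ and $H(x,t,0)=0$, so the solution is $u\equiv0$. Each
Hamiltonian is smooth, and all its derivatives are bounded on
$\overline Q_T\times B_r$ for every $r$. Hence Assumption~\ref{A1} holds. We
write the Newton step \eqref{eq:newton} as
\begin{equation}\label{eq:step}
\Lop_ku^{k+1}=F^k:=b^k\cdot Du^k-H(Du^k),\qquad u^{k+1}(\cdot,0)=0 .
\end{equation}

\subsection{A coercive Hamiltonian}

The hypotheses of \cite{GGKTZ} consist of bounds on $H$ and its derivatives for
bounded $p$, and the condition
\[
\lim_{|p|\to\infty}\inf_x\Bigl(\frac1{2n}H^2+D_xH\cdot p\Bigr)=\infty .
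\]
Every smooth coercive $H(p)$ satisfies them. The next result therefore shows
that \cite[Theorem 3.1]{GGKTZ} does not extend to the unmodified Hamiltonian.

\begin{thm}[Divergence without the cutoff]\label{thm:coercive}
Let $n\ge1$ and $T>0$. Let $u^0=u^0(x_1,t)\in X_T$ be periodic in $x_1$, with
$u^0(\cdot,0)=0$ and $Du^0\not\equiv0$. There is a smooth nondecreasing function
$h$, vanishing near $0$ and tending to $\infty$, such that the Newton iterates
for $H(p)=h(|p|)$ satisfy $\|u^k\|\ge k$ for all $k$.
\end{thm}

\begin{proof}
By uniqueness, the iterates depend only on $(x_1,t)$ and have the period $P$ of
$u^0$. So we may assume that $n=1$. Write $G_k:=\|u^k_x\|$ and $G_{-1}:=0$. We
construct $h=\sum_{j\ge0}h_j$, where $h_j$ is smooth and nondecreasing and
\[
h_j=0\ \text{ on }[0,s_j],\qquad h_j=A_j\ge1\ \text{ on }[s_j',\infty),
\qquad G_{j-1}<s_j<s_j'<G_j .
\]

Suppose that $h_0,\dots,h_{k-1}$ have been chosen and that the resulting
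iterates $u^0,\dots,u^k$ satisfy $G_{-1}<G_0<\dots<G_k$. These iterates are not
affected by terms that vanish on $[0,s]$ for some $s>G_{k-1}$. Choose any
$s_k<s_k'$ in $(G_{k-1},G_k)$. At some time $t_0\in(0,T)$, the function
$|u^k_x(\cdot,t_0)|$ exceeds $s_k'$ somewhere. By periodicity it also has a
zero. Hence there are open intervals $I,I'$ and a time $t_1>t_0$ such that
\[
|u^k_x|>s_k'\ \text{ on }I\times[t_0,t_1],\qquad
|u^k_x|<s_0\ \text{ on }I'\times[t_0,t_1].
\]
Whatever the value of $A_k$, the next iterate $w=u^{k+1}$ satisfies
$w_t-w_{xx}=-\sum_{j\le k}A_j$ on the first set, and $w_t-w_{xx}=0$ on the
second.

Let $\varphi:=\varphi_{I'}-\varphi_I$, where $\varphi_I\in C_c^\infty(I)$ and
$\varphi_{I'}\in C_c^\infty(I')$ have integral one. Then
\[
(t_1-t_0)\sum_{j\le k}A_j
=\int\bigl(w(x,t_1)-w(x,t_0)\bigr)\varphi\,dx
-\int_{t_0}^{t_1}\!\!\int w\varphi''\,dx\,dt .
\]
Since $\varphi$ and $\varphi''$ have integral zero, this gives
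$A_k\le C\max_t\osc w(\cdot,t)$, with $C$ independent of $A_k$. Choose
$A_k\ge1$ so large that
\[
\max_t\osc w(\cdot,t)\ge\max\{2(k+1),\,P(G_k+1)\}.
\]
Then $\|u^{k+1}\|\ge k+1$ and $G_{k+1}\ge G_k+1$, and the construction
continues. Since $G_k\to\infty$, the sum defining $h$ is locally finite. Since
$A_j\ge1$, $h$ tends to $\infty$.
\end{proof}

\subsection{Sharpness of the growth condition}

The preceding construction gives no control on the growth of $H$. The next one
matches Theorem~\ref{thm:main}.

\begin{thm}[Sharpness]\label{thm:sharp}
There is an absolute constant $C_*$ with the following property. Let
$L:[0,\infty)\to(0,\infty)$ be nondecreasing, let $R>0$, and suppose that
$C_*\cT_L(R/C_*)\le T<\infty$. In each case below there are a smooth $H$
satisfying Assumption~\ref{A1} and \eqref{eq:growth}, with solution $u\equiv0$,
and an admissible $u^0$ with $\|Du^0\|\le R$, for which the stated conclusion
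holds.
\begin{enumerate}
\item[(i)] If $n\ge1$: $H$ and $u^0$ are periodic in $x$, and
$u^k\to-\infty$ uniformly on $\R^n\times[T/2,T]$.
\item[(ii)] If $n\ge2$: $H$ is independent of $t$, and
$\|u^k(\cdot,t)\|\to\infty$ for every $t\in[T/2,T]$.
\end{enumerate}
\end{thm}

\begin{cor}[The exact condition]\label{cor:iff}
Fix $n\ge1$, $T>0$ and a nondecreasing $L>0$. The Newton iterates converge
uniformly to $u$, for all $H,g$ satisfying Assumption~\ref{A1} and
\eqref{eq:growth} and all admissible $u^0$, if and only if $\cT_L(1)=\infty$.
If $n\ge2$, the same equivalence holds for time-independent $H$.
\end{cor}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. If $\cT_L(1)<\infty$, then
$\cT_L(R/C_*)\to0$ as $R\to\infty$, and Theorem~\ref{thm:sharp} applies for
large $R$.
\end{proof}

Both parts of Theorem~\ref{thm:sharp} use the same scales. In each part we will
choose absolute constants $N\ge4$, $\Gamma>0$, $\Theta\ge1$ and $C_1>0$. Given
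these, set
\[
r_0:=R/C_1,\qquad r_k:=N^kr_0,\qquad \ell_0:=\Gamma/L(r_0).
\]
Let $\ell_{k+1}:=\ell_k/2$ if $\ell_k/2\ge\Gamma/L(r_{k+1})$, and
$\ell_{k+1}:=\ell_k$ otherwise. Then
\begin{equation}\label{eq:ell}
\Gamma/\ell_k\le L(r_k)\qquad\text{for all }k\ge0,
\end{equation}
and $\ell_{k+1}^2\le\frac14\ell_k^2+4\Gamma^2L(r_{k+1})^{-2}$. The intervals
$(r_k/2,r_k)$ are disjoint, so
\[
\sum_{k\ge0}\ell_k^2\le\frac{16}3\Gamma^2\sum_{k\ge0}\frac1{L(r_k)^2}
\le\frac{16\,\Gamma^2}{3\log2}\,\cT_L(r_0/2)\le8\Gamma^2\,\cT_L(r_0/2).
\]
Define $t_0:=T/4$ and $t_{k+1}:=t_k+\Theta\ell_k^2$. We take
$C_*\ge\max\{32\,\Theta\Gamma^2,2C_1\}$, which ensures that $t_k\le T/2$ for all
$k$.

The amplitudes $A_k$ will be chosen so that $m_k:=A_k\ell_k^2$ is a fixed
multiple of $r_{k+1}\ell_k$. Then $m_{k+1}\ge(N/2)m_k$, and hence
\begin{equation}\label{eq:m}
m_k\to\infty,\qquad\sum_{j<k}m_j\le\frac4N\,m_k .
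\end{equation}
Finally, fix smooth functions $\omega:[0,T]\to[0,1]$ and $\sigma:\R\to[0,1]$
with
\[
\omega(0)=0,\quad\omega=1\text{ on }[t_0,T],\qquad
\sigma=0\text{ on }(-\infty,1],\quad\sigma=1\text{ on }[2,\infty),\quad
0\le\sigma'\le2 .
\]
Note that $|s\sigma'(s)-\sigma(s)|\le4$ for all $s$.

\subsection{The periodic example}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
It suffices to treat $n=1$, since we may take $H$ and $u^0$ independent of the
remaining components of $x$ and $p$.

\step{1} Construction.
Let $\chi$ be smooth, even, $1$-periodic and nonincreasing on $[0,\frac12]$,
with $\chi(0)=1$ and $\chi=0$ on $[\frac18,\frac12]$. Let
$\zeta\in C_c^\infty((0,1))$ satisfy $0\le\zeta\le1$ and $\zeta\not\equiv0$. Let
$W$ be the periodic solution of
\[
W_t-W_{xx}=\zeta(t)\chi(x),\qquad W(\cdot,0)=0 .
\]
Then $W_x$ is bounded and vanishes at $x=0$ and $x=\frac12$. Between these
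points it solves the heat equation with source $\zeta\chi'\le0$. By the strong
maximum principle and symmetry, there is an absolute constant $c_1>0$ such that
\begin{equation}\label{eq:W}
W\ge c_1\ \text{ for }t\ge1,\qquad
|W_x|\ge c_1\ \text{ on }\bigl([\tfrac18,\tfrac38]+\tfrac12\Z\bigr)\times[1,2].
\end{equation}
Take
\[
N:=\max\Bigl\{2\pi,\ \frac{48}{c_1},\ 1+\frac{3\|W_x\|}{c_1}\Bigr\},\qquad
\Gamma:=\frac{6N}{c_1},\qquad\Theta:=1,\qquad C_1:=2\pi .
\]
Let $a_0:=0$ and $a_{k+1}:=a_k+\ell_k/4$, and define $A_k$ by
$m_k=A_k\ell_k^2:=3r_{k+1}\ell_k/c_1$. Set
\[
\chi_k(x):=\chi\Bigl(\frac{x-a_k}{\ell_k}\Bigr),\qquad
H(x,t,p):=\sum_{k\ge0}A_k\,\zeta\Bigl(\frac{t-t_k}{\ell_k^2}\Bigr)\chi_k(x)\,
\sigma\Bigl(\frac{|p|}{r_k}\Bigr).
\]
This function is $\ell_0$-periodic in $x$. The $k$th term vanishes unless
$t\in(t_k,t_{k+1})$ and $|p|>r_k$, and its derivative in $p$ is at most
$2A_k/r_k=\Gamma/\ell_k$ in absolute value. So the sum is finite for bounded
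$p$, and \eqref{eq:ell} gives \eqref{eq:growth}. The initial guess is
$u^0:=\omega(t)r_0\ell_0\sin(2\pi x/\ell_0)$, for which $\|u^0_x\|=R$.

\step{2} Induction.
We claim that, for all $k\ge0$,
\begin{equation}\label{eq:ind1}
|u^k_x|\ge2r_k\ \text{ on }\supp\chi_k\times[t_k,t_{k+1}],\qquad
|u^k_x|\le r_{k+1}\ \text{ on }\R\times[t_{k+1},T].
\end{equation}
This holds for $k=0$, since $2\pi\cos(\pi/4)>2$ and $N\ge2\pi$. Assume it for
$k$. For $j<k$ and $t\in[t_j,t_{j+1}]$, the source in \eqref{eq:step} satisfies
$|F^k|\le4A_j$, and $F^k=0$ for $t\le t_0$. By comparison and \eqref{eq:m},
\[
\|u^{k+1}(\cdot,t_k)\|\le4\sum_{j<k}m_j\le\frac{16m_k}N .
\]
For $t\ge t_k$, \eqref{eq:ind1} shows that $b^k=0$ and
$F^k=-A_k\zeta((t-t_k)/\ell_k^2)\chi_k$. Therefore
\[
u^{k+1}(x,t)=-m_kW\Bigl(\frac{x-a_k}{\ell_k},\frac{t-t_k}{\ell_k^2}\Bigr)
+z(x,t),\qquad t\ge t_k,
\]
where $z$ solves the heat equation and $|z|\le16m_k/N\le c_1m_k/3$. By
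\eqref{eq:heat}, $|z_x|\le c_1m_k/(3\ell_k)=r_{k+1}$ for $t\ge t_{k+1}$.

Since $\ell_{k+1}\in\{\ell_k,\ell_k/2\}$, the rescaling in the argument of $W$
maps $\supp\chi_{k+1}\times[t_{k+1},t_{k+2}]$ into the set in \eqref{eq:W}.
There $|u^{k+1}_x|\ge3r_{k+1}-r_{k+1}$. Also
$|u^{k+1}_x|\le(1+3\|W_x\|/c_1)r_{k+1}\le r_{k+2}$ for $t\ge t_{k+1}$. This
proves \eqref{eq:ind1} for $k+1$. Finally, \eqref{eq:W} gives
$u^{k+1}\le-\frac23c_1m_k$ for $t\ge T/2$, and $m_k\to\infty$.
\end{proof}

\subsection{The time-independent example}

Without the factors $\zeta$, the earlier terms of $H$ may stay active at all
times, and they produce large drifts. We make these drifts horizontal and control
them with barriers that depend only on the vertical variable.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
As before, it suffices to treat $n=2$. Write $\bar x:=(x_1,-x_2)$ and
$U:=\{x_2>0\}$. Let $d\ge20$ be a parameter, and take $N:=d^4$ and
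$\Theta:=d^6$. Below, $C$ denotes absolute constants that do not depend on $d$
or $k$. We will fix $d$ as a large absolute constant.

\step{1} Construction.
Let $\chi\not\equiv0$ be smooth, with $0\le\chi\le1$ and support in
$\Sigma:=[-1,1]\times[1,2]$. Define
\[
\phi(x):=\frac1{4\pi}\int\log\frac{|x-\xi|^2}{|x-\bar\xi|^2}\,\chi(\xi)\,d\xi .
\]
This function is smooth and odd in $x_2$, and $\Delta\phi=\chi(x)-\chi(\bar x)$.
Differentiating under the integral, and then integrating from the line $x_2=0$,
we get
\begin{equation}\label{eq:phi}
|D\phi(x)|\le\frac C{1+|x|^2},\qquad
|\phi(x)|\le C\min\Bigl\{1,\frac{|x_2|}{1+x_1^2}\Bigr\}.
\end{equation}
Moreover, for an absolute constant $c_2>0$,
\begin{equation}\label{eq:phi-lower}
\partial_1\phi(x)=\frac2\pi\int
\frac{(x_1-\xi_1)\,x_2\,\xi_2}{|x-\xi|^2|x-\bar\xi|^2}\,\chi(\xi)\,d\xi
\ge\frac{c_2}{d^3}\qquad\text{on }[d-1,d+1]\times[\tfrac12,2].
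\end{equation}

Let $\Gamma:=6d^3N/c_2$, $a_0:=0$, $a_{k+1}:=a_k+d\ell_k$ and $y_k:=(a_k,0)$.
Define $A_k$ by $m_k=A_k\ell_k^2:=3d^3r_{k+1}\ell_k/c_2$, and set
\[
\Sigma_k:=y_k+\ell_k\Sigma,\qquad
\chi_k(x):=\chi\Bigl(\frac{x-y_k}{\ell_k}\Bigr),\qquad
\phi_k(x):=m_k\,\phi\Bigl(\frac{x-y_k}{\ell_k}\Bigr).
\]
Then $\Delta\phi_k=A_k\chi_k$ in $U$, and \eqref{eq:phi-lower} gives
\begin{equation}\label{eq:signal}
\partial_1\phi_k\ge3r_{k+1}\qquad\text{on }\Sigma_{k+1}.
\end{equation}
The Hamiltonian is
\[
H(x,p):=\sum_{k\ge0}A_k\Bigl[\chi_k(x)\,\sigma\Bigl(\frac{p_1}{r_k}\Bigr)
-\chi_k(\bar x)\,\sigma\Bigl(-\frac{p_1}{r_k}\Bigr)\Bigr].
\]
The rectangles $\Sigma_k$ and their reflections are disjoint, the $k$th term
vanishes for $|p|\le r_k$, and $2A_k/r_k=\Gamma/\ell_k$. Hence the sum is finite
for bounded $p$, and \eqref{eq:ell} gives \eqref{eq:growth}.

Fix $\psi\in C_c^\infty((-3,3)^2)$, odd in $x_2$, with $\partial_1\psi=2$ on
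$\Sigma$. Take $C_1:=\|D\psi\|$ and $u^0:=\omega(t)r_0\ell_0\psi(x/\ell_0)$, so
that $\|Du^0\|=R$. If $u^k$ is odd in $x_2$, then $b^k$ is horizontal and even
in $x_2$, and $F^k$ is odd. By uniqueness, all the iterates are odd in $x_2$. We
claim that, for all $k\ge0$,
\begin{equation}\label{eq:ind2}
\partial_1u^k\ge2r_k\ \text{ on }\Sigma_k\times[t_k,T],\qquad
|\partial_1u^k|\le r_{k+1}\ \text{ on }\bigcup_{j>k}\Sigma_j\times[0,T].
\end{equation}
This is clear for $k=0$. Assume it for $k$, and let $w:=u^{k+1}$. In $U$, the
coefficients of \eqref{eq:step} have the following properties:
\begin{enumerate}
\item[(a)] $b^k$ and $F^k$ vanish outside $\Sigma_0\cup\dots\cup\Sigma_k$, and
$|F^k|\le4A_j$ on $\Sigma_j$;
\item[(b)] $b^k=0$ and $F^k=-A_k\chi_k$ on $\Sigma_k\times[t_k,T]$.
\end{enumerate}

\step{2} Upper bounds.
Let $\Psi_j(x):=\ell_j^2e^3(1-e^{-x_2/\ell_j})$. Since $b^k$ is horizontal,
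\begin{equation}\label{eq:barrier}
\Lop_k\Psi_j\ge\mathbf 1_{\{x_2\le3\ell_j\}},\qquad
0\le\Psi_j\le C\ell_j^2\min\{1,x_2/\ell_j\}\qquad\text{in }U .
\end{equation}
As $w=0$ on $\partial U$, property (a), comparison and \eqref{eq:m} give
\begin{equation}\label{eq:w-bound}
|w|\le4\sum_{j\le k}A_j\Psi_j\le Cm_k\min\{1,x_2/\ell_k\}
\qquad\text{in }U\times[0,T].
\end{equation}
Extended by zero to negative times, $w$ solves the heat equation in
$\{x_1>a_k+\ell_k\}$. For $j>k$, the rectangle $\Sigma_j$ lies in this
half-plane, at distance more than $\ell_k$ from its boundary. The interior
gradient estimate gives
\[
|Dw|\le\frac{Cm_k}{\ell_k}\le Cd^3r_{k+1}\le r_{k+2}
\qquad\text{on }\Sigma_j\times[0,T],\ j>k,
\]
provided that $d$ is large. This proves the second half of \eqref{eq:ind2} for
$k+1$.

\step{3} Comparison with the stationary profile.
Fix $\beta\in C_c^\infty((-3,3)^2)$ with $0\le\beta\le1$ and $\beta=1$ near
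$\Sigma$, and let $\beta_j(x):=\beta((x-y_j)/\ell_j)$. These functions have
disjoint supports. Set
\[
\widetilde\phi:=\Bigl(1-\sum_{j<k}\beta_j\Bigr)\phi_k,\qquad
z:=w-\widetilde\phi .
\]
The function $\widetilde\phi$ vanishes near $\Sigma_j$ for $j<k$. By (a) and
(b), $b^k\cdot D\widetilde\phi=0$ in $U\times[t_k,T]$.

For $j<k$, let $\delta_j:=a_k-a_j\ge d\ell_j$. On $\supp\beta_j$ we have
$|x_1-a_k|\ge\delta_j/2$ and $|x_2|\le3\ell_j$, and $\phi_k$ is harmonic there.
By \eqref{eq:phi},
\[
|D\phi_k|+\frac{|\phi_k|}{\ell_j}\le\frac{Cm_k\ell_k}{\delta_j^2}
\quad\text{on }\supp\beta_j,\qquad\text{so}\qquad
|\Delta(\beta_j\phi_k)|\le\frac{Cm_k\ell_k}{\ell_j\delta_j^2}.
\]
The source on $\Sigma_k$ cancels by (b). Thus
\[
|\Lop_kz|\le C\sum_{j<k}\Bigl(A_j+\frac{m_k\ell_k}{\ell_j\delta_j^2}\Bigr)
\mathbf 1_{\{x_2\le3\ell_j\}}\qquad\text{in }U\times(t_k,T].
\]
By \eqref{eq:phi} and \eqref{eq:w-bound}, we also have
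$|z|\le Cm_k\min\{1,x_2/\ell_k\}$. The function
\[
V(x,t):=\erf\biggl(\frac{x_2}{2\sqrt{t-t_k+\ell_k^2}}\biggr)
\]
satisfies $\Lop_kV=0$, and $\min\{1,x_2/\ell_k\}\le CV(x,t_k)$ in $U$.
Comparison, together with \eqref{eq:barrier}, therefore yields
\[
|z|\le Cm_kV+C\sum_{j<k}\Bigl(m_j+\frac{m_k\ell_k\ell_j}{\delta_j^2}\Bigr)
\qquad\text{in }U\times[t_k,T].
\]
If $k\ge1$, then $d\ell_j=\delta_j-\delta_{j+1}$ with $\delta_k:=0$, and so
\[
\sum_{j<k}\frac{\ell_k\ell_j}{\delta_j^2}
\le\frac{\ell_k}d\Bigl(\frac1{\delta_{k-1}}
+\int_{\delta_{k-1}}^\infty\frac{ds}{s^2}\Bigr)
=\frac{2\ell_k}{d\,\delta_{k-1}}\le\frac2{d^2}.
\]
If $k=0$, the sums are empty. Using \eqref{eq:m} and $N=d^4$, we conclude that
\begin{equation}\label{eq:z}
|z|\le Cm_k\Bigl(\frac{x_2}{\sqrt{t-t_k}}+\frac1{d^2}\Bigr)
\qquad\text{in }U\times(t_k,T].
\end{equation}

\step{4} The lower bound on the next rectangle.
Let $t\in[t_{k+1},T]$ and $\varrho:=d\ell_k/2$. In the cylinder
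\[
(y_{k+1}+B_\varrho)\times(t-\varrho^2,t],
\]
the function $z=w-\phi_k$ solves the heat equation and is odd in $x_2$. All
times in this cylinder exceed $t_k+d^6\ell_k^2/2$. Hence \eqref{eq:z} gives
$|z|\le Cm_k/d^2$ there. By the interior estimate for second derivatives,
\[
|\partial_1\partial_2z(\cdot,t)|\le\frac{Cm_k}{d^4\ell_k^2}
\qquad\text{on }y_{k+1}+B_{\varrho/2}.
\]
This ball contains $\Sigma_{k+1}$ and the vertical segments that join it to the
line $x_2=0$, on which $\partial_1z=0$. Integrating along these segments, we
obtain
\[
|\partial_1z(\cdot,t)|\le\frac{Cm_k}{d^4\ell_k}\le\frac{Cr_{k+1}}d\le r_{k+1}
\qquad\text{on }\Sigma_{k+1},
\]
provided that $d$ is large. With \eqref{eq:signal}, this gives
$\partial_1w\ge2r_{k+1}$ on $\Sigma_{k+1}\times[t_{k+1},T]$.

The two conditions on $d$ are absolute, so we may fix $d$, and \eqref{eq:ind2}
holds for all $k$. Since $\Sigma_k$ has width $2\ell_k$, for $t\in[T/2,T]$ we
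get
\[
\|u^k(\cdot,t)\|\ge2r_k\ell_k\ge2(N/2)^kr_0\ell_0\longrightarrow\infty .\qedhere
\]
\end{proof}

\begin{rem}[Scope of the examples]
Theorem~\ref{thm:sharp} is a worst-case statement over the class
\eqref{eq:growth}. Applied with $L(r)=1+r$, it shows that the one-sided bound in
Assumption~\ref{A2} cannot be dropped. Its Hamiltonians are not coercive, while
the coercive Hamiltonian of Theorem~\ref{thm:coercive} has unspecified growth.
We do not determine the threshold within the class of coercive Hamiltonians, or
for time-independent Hamiltonians in one dimension.
\end{rem}

\end{document}
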